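# A short proof of the ergodic $O(1/t)$ rate of the Peaceman-Rachford splitting method for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Han and Yuan that the averaged iterates of the Peaceman-Rachford splitting method reduce the partial primal-dual gap at the rate $O(1/t)$. The argument consists of one subgradient inequality, one difference of squares and an averaging step. It covers any two real-valued convex functions, any positive parameter and any bounded test sets. When one function is strongly convex with a Lipschitz continuous gradient, a substitution in the same estimate gives linear convergence, with the optimal factor in the parameter range of Han and Yuan. Their results on a proximal variant follow in the same way. A scalar example shows that their explicit linear factor, and their assertion that all iterates converge without strong convexity, are incorrect. We prove corrected versions of both.

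**Key words:** Peaceman-Rachford splitting method, convex optimization, primal-dual gap, iteration complexity, linear convergence rate.

## 1 Introduction

This paper concerns the model

$$\min_{x\in\mathcal R^n}\ F(x):=f(x)+g(x), \tag{1.1}$$

with convex $f,g:\mathcal R^n\to\mathcal R$. In applications, $f$ is typically a nonsmooth regularizer and $g$ a smooth data term. Giving $g$ its own variable $y$ and imposing $x=y$ leads to the Lagrangian and the augmented Lagrangian

$$\mathcal L(x,y,\lambda):=f(x)+g(y)-\langle\lambda,x-y\rangle,\qquad \mathcal L_\mu(x,y,\lambda):=\mathcal L(x,y,\lambda)+\frac1{2\mu}\|x-y\|^2,$$

where $\mu>0$. From an arbitrary $(y^0,\lambda^0)$, the Peaceman-Rachford splitting method (PRSM) of [11, 15] computes

$$\begin{cases}
x^{k+1}=\arg\min_x\ \mathcal L_\mu(x,y^k,\lambda^k), & \text{(1.2a)}\\
\lambda^{k+\frac12}=\lambda^k-\frac1\mu(x^{k+1}-y^k), & \text{(1.2b)}\\
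y^{k+1}=\arg\min_y\ \mathcal L_\mu(x^{k+1},y,\lambda^{k+\frac12}), & \text{(1.2c)}\\
\lambda^{k+1}=\lambda^{k+\frac12}-\frac1\mu(x^{k+1}-y^{k+1}). & \text{(1.2d)}
\end{cases}$$

Han and Yuan [9] studied (1.2) when $\mathcal L$ has a saddle point, $\nabla g$ is $L$-Lipschitz continuous and $\mu<1/L$. Their main result [9, Theorem 3.2] is an $O(1/t)$ bound on the primal-dual gap of the averaged iterates. Its companion [9, Theorem 4.1] is a linear rate for strongly convex $g$. Their proof expands several quadratic forms in a semidefinite block matrix. It leaves a remainder $\frac1\mu\langle x^{k+1}-y^{k+1},y-x\rangle$, which is removed by testing only at points with $x=y$.

Other analyses have appeared since. The closest, and the simplest we know, is that of Davis and Yin [5, 6]. They write PRSM as a product of two reflections and derive subgradient identities for that form. From these they prove an upper and a lower fundamental inequality [5, Propositions 4 and 5], which give ergodic bounds on the objective error. The upper inequality has one test point and no test multiplier, so it must be recentered to bound the Lagrangian at a saddle point; see [6, (1.15)-(1.17)]. Davis [4] bounds a gap function by embedding PRSM in an abstract scheme, assuming that one of the functions is Lipschitz continuous. Chen et al. [3] treat general linear constraints through a proximal point method with a semidefinite block preconditioner. The optimal linear factor is due to Giselsson and Boyd [8], whose proof uses conjugate functions and the cocoercivity of a shifted proximal mapping. These papers cover wider classes of methods than we do.

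The rates are thus known, and our contribution is the proof. We apply convexity to the Lagrangian with the multiplier *frozen at $\lambda^{k+1}$*. This function is already minimized in $y$ by $y^{k+1}$, and both of its remaining slopes are multiples of the residual $x^{k+1}-y^{k+1}$. The whole gap is therefore bounded by a single inner product, which is exactly a difference of two squares. No reflection, block matrix, lower inequality, recentering or remainder is needed, and neither is any knowledge that the iterates are bounded. The estimate holds at every test point $(x,y,\lambda)$. Its special case $y=x$, $\lambda=0$ is the upper inequality of [5] for unrelaxed PRSM.

The ingredients are classical. The variable $y^k+\mu\lambda^k$ is that of Lions and Mercier [11]. The midpoint relation (3.3) below reflects the view of PRSM as a proximal point method with relaxation factor two, which comes from Eckstein and Bertsekas [7]. Averaging a one-step gap estimate is the technique of [1, 2, 10].

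Section 2 fixes the notation. The complete proof of the main theorem is Lemma 3.1 and Theorem 3.1 in Section 3. Section 4 derives the linear rate, and Section 5 treats the modified scheme of [9]. Two assertions of [9] are false as printed: the explicit factor in its Theorem 4.1, and the convergence of $\{y^k\}$ in its Theorem 3.1. We refute and correct them in Section 4 and the appendix, respectively.

## 2 Preliminaries

In this section, we collect the notation and two elementary inequalities. Only the definitions (2.1) and (2.2) are needed for the main theorem.

For a nonempty set $\mathcal B=\mathcal B_1\times\mathcal B_2\times\mathcal B_3\subseteq\mathcal R^{3n}$, the partial primal-dual gap of [1, 9] is

$$\mathcal G_{\mathcal B}(\bar x,\bar y,\bar\lambda):=\sup_{(x,y,\lambda)\in\mathcal B}\big\{\mathcal L(\bar x,\bar y,\lambda)-\mathcal L(x,y,\bar\lambda)\big\}. \tag{2.1}$$

We write

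$$z^k:=y^k+\mu\lambda^k,\qquad (x_t,y_t,\lambda_t):=\frac1t\sum_{k=1}^t(x^k,y^k,\lambda^k). \tag{2.2}$$

Let $S$ be the set of saddle points of $\mathcal L$. These are the triples $(\hat x,\hat y,\hat\lambda)$ with $\hat x=\hat y$, $\hat\lambda\in\partial f(\hat x)$ and $-\hat\lambda\in\partial g(\hat y)$. Given one, we put $\hat z:=\hat y+\mu\hat\lambda$. The matrix seminorm in which the results of [9] are stated is then

$$\|(y^k-\hat y,\lambda^k-\hat\lambda)\|_{H_\mu}^2=\frac1\mu\|z^k-\hat z\|^2. \tag{2.3}$$

We also associate with the saddle point the nonnegative convex functions

$$\varphi(x):=f(x)-f(\hat x)-\langle\hat\lambda,x-\hat x\rangle,\qquad \psi(y):=g(y)-g(\hat y)+\langle\hat\lambda,y-\hat y\rangle.$$

For all $(x,y,\lambda)$ they satisfy

$$\mathcal L(x,y,\hat\lambda)-\mathcal L(\hat x,\hat y,\lambda)=\varphi(x)+\psi(y). \tag{2.4}$$

If $\varphi(a)=\psi(a)=0$, then $a$ minimizes both functions, so $(a,a,\hat\lambda)\in S$.

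Finally, let $q>0$. A function $h$ with a $q$-Lipschitz continuous gradient satisfies

$$h(w')\le h(w)+\langle\nabla h(w),w'-w\rangle+\frac q2\|w'-w\|^2\qquad\forall\,w,w', \tag{2.5}$$

as one sees by integrating along a segment (see, e.g., [12]). For any nonnegative $h$ satisfying (2.5), the choice $w'=w-\nabla h(w)/q$ gives

$$\|\nabla h(w)\|^2\le 2q\,h(w). \tag{2.6}$$

## 3 Sublinear convergence rate

In this section, we prove the main theorem. We start with a bound on the gap after one step.

**Lemma 3.1.** *Let $f$ and $g$ be convex and $\mu>0$. For any $(x,y,\lambda)\in\mathcal R^{3n}$, put $z:=x+\mu\lambda$. Then the iterates of (1.2) satisfy*

$$\mathcal L(x^{k+1},y^{k+1},\lambda)-\mathcal L(x,y,\lambda^{k+1})\le\frac1{4\mu}\Big(\|z^k-z\|^2-\|z^{k+1}-z\|^2\Big). \tag{3.1}$$

**Proof.** Let $r:=x^{k+1}-y^{k+1}$ and $m:=x^{k+1}+\mu\lambda^{k+1}$. The optimality conditions of (1.2a) and (1.2c) read

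$$\lambda^{k+\frac12}=\lambda^{k+1}+r/\mu\in\partial f(x^{k+1}),\qquad -\lambda^{k+1}\in\partial g(y^{k+1}). \tag{3.2}$$

By (1.2b), we have $z^k=x^{k+1}+\mu\lambda^{k+\frac12}$. Hence

$$z^k=m+r,\qquad z^{k+1}=m-r. \tag{3.3}$$

Now (3.2) says that $(r/\mu,0)$ is a subgradient of $\mathcal L(\cdot,\cdot,\lambda^{k+1})$ at $(x^{k+1},y^{k+1})$. Therefore

$$\begin{aligned}
\mathcal L(x^{k+1},y^{k+1},\lambda)-\mathcal L(x,y,\lambda^{k+1})
&=\langle r,\lambda^{k+1}-\lambda\rangle+\mathcal L(x^{k+1},y^{k+1},\lambda^{k+1})-\mathcal L(x,y,\lambda^{k+1})\\
&\le\langle r,\lambda^{k+1}-\lambda\rangle+\tfrac1\mu\langle r,x^{k+1}-x\rangle=\tfrac1\mu\langle r,m-z\rangle.
\end{aligned}$$

By (3.3), $4\langle r,m-z\rangle=\|z^k-z\|^2-\|z^{k+1}-z\|^2$. □

**Theorem 3.1.** *Let $f$ and $g$ be convex and $\mu>0$. For every $t\ge1$ and every $(x,y,\lambda)\in\mathcal R^{3n}$, the averaged iterates of (1.2) satisfy*

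$$\mathcal L(x_t,y_t,\lambda)-\mathcal L(x,y,\lambda_t)\le\frac{\|z^0-x-\mu\lambda\|^2}{4\mu t}. \tag{3.4}$$

*In particular, if $\mathcal B_1$ and $\mathcal B_3$ are bounded, then*

$$\mathcal G_{\mathcal B}(x_t,y_t,\lambda_t)\le\frac1{4\mu t}\sup_{x\in\mathcal B_1,\ \lambda\in\mathcal B_3}\|z^0-x-\mu\lambda\|^2=O(1/t). \tag{3.5}$$

**Proof.** Average (3.1) over $k=0,\dots,t-1$. The right-hand side telescopes, and the left-hand side is convex in $(x^{k+1},y^{k+1},\lambda^{k+1})$. This gives (3.4), and the supremum over $\mathcal B$ gives (3.5). □

**Remark 3.1.** At a saddle point, (2.3) turns (3.4) into

$$f(x_t)+g(y_t)-\langle\hat\lambda,x_t-y_t\rangle-F(\hat x)\le\frac1{4t}\|(y^0-\hat y,\lambda^0-\hat\lambda)\|_{H_\mu}^2. \tag{3.6}$$

This is the estimate [9, (3.18)] of Han and Yuan's Theorem 3.2, with the same constant, but without smoothness or the condition $\mu<1/L$. (The sums in [9, (3.16)] should start at $k=1$.) Their proof goes on to use this constant for $\mathcal G_{\mathcal B}$ as well. There the constant has to depend on $\mathcal B$, as it does in (3.5): if $x_t\ne y_t$, the gap grows without bound as $\mathcal B_3$ expands.

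**Remark 3.2.** The constant in (3.6) is attained for every $\mu$ and $t$. Take $n=1$, $f(x)=|x|$, $g=0$, $y^0=2\mu t$ and $\lambda^0=0$. Then $x^{k}=\mu(2t-2k+1)$ for $1\le k\le t$, and both sides equal $\mu t$. An example of this type is used for the Douglas-Rachford method in [13].

For smooth $g$, the point $x_t$ is also $O(1/t)$-optimal for (1.1) in the ordinary sense.

**Corollary 3.1.** *In Theorem 3.1, suppose that $\nabla g$ is $L$-Lipschitz continuous and $(\hat x,\hat y,\hat\lambda)\in S$. With $D:=\|z^0-\hat z\|$, we have*

$$\|x_t-y_t\|\le\frac Dt,\qquad F(x_t)-F(\hat x)\le\frac{D^2}{2\mu t}+\frac{LD^2}{t^2}.$$

**Proof.** By (2.4) and (3.1), $\|z^t-\hat z\|\le D$. By (3.3), $d:=x_t-y_t=(z^0-z^t)/(2t)$, so $\|d\|\le D/t$. Next, (2.5), Young's inequality and (2.6) give

$$\psi(x_t)\le\psi(y_t)+\frac1{2L}\|\nabla\psi(y_t)\|^2+L\|d\|^2\le2\psi(y_t)+L\|d\|^2.$$

It remains to note that $F(x_t)-F(\hat x)=\varphi(x_t)+\psi(x_t)$, and that $\varphi(x_t)+\psi(y_t)\le D^2/(4\mu t)$ by (3.4). □

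## 4 Linear convergence rate

In this section, $g$ is strongly convex with modulus $\gamma>0$, meaning that $g-\frac\gamma2\|\cdot\|^2$ is convex. No new lemma is required. The right-hand side of (3.1) does not involve $y$, so we are free to choose $y=y^{k+1}$, which cancels the values of $g$.

**Theorem 4.1.** *Let $f$ be convex, $g$ be strongly convex with modulus $\gamma$, $\nabla g$ be $L$-Lipschitz continuous, and $(\hat x,\hat y,\hat\lambda)\in S$. For every $\mu>0$, the iterates of (1.2) satisfy*

$$\|z^{k+1}-\hat z\|\le\xi\,\|z^k-\hat z\|\qquad\forall\,k\ge0 \tag{4.1}$$

*with $\xi=\sqrt{1-4\mu\gamma/(1+\mu L)^2}<1$, and $(x^k,y^k,\lambda^k)$ converges R-linearly to $(\hat x,\hat y,\hat\lambda)$. If $\mu<1/L$, then (4.1) holds with*

$$\xi=\frac{1-\mu\gamma}{1+\mu\gamma}. \tag{4.2}$$

**Proof.** Put $u:=y^{k+1}-\hat y$ and $v:=\mu(\hat\lambda-\lambda^{k+1})$, so that $z^{k+1}-\hat z=u-v$. By (3.2), $v=\mu(\nabla g(y^{k+1})-\nabla g(\hat y))$. Thus $\langle u,v\rangle\ge\mu\gamma\|u\|^2$ and $\|v\|\le\mu L\|u\|$.

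At $(x,y,\lambda)=(\hat x,y^{k+1},\hat\lambda)$, the left-hand side of (3.1) equals $\varphi(x^{k+1})+\langle u,v\rangle/\mu$. Since $\varphi\ge0$, we get $\|u-v\|^2+4\langle u,v\rangle\le\|z^k-\hat z\|^2$. Together with the Cauchy-Schwarz inequality for $\langle u,u+v\rangle$, this gives

$$(1+\mu\gamma)\|u\|\le\|u+v\|\le\|z^k-\hat z\|. \tag{4.3}$$

Now (4.1) follows from

$$\|u-v\|^2\le\|u+v\|^2-4\mu\gamma\|u\|^2\le\Big(1-\frac{4\mu\gamma}{(1+\mu L)^2}\Big)\|u+v\|^2.$$

The R-linear convergence of $y^k$, $\lambda^k$ and $x^k$ follows in turn from (4.3), from $\|v\|\le\mu L\|u\|$ and from (3.3).

Suppose that $\mu<1/L$. Then $q:=1-\mu\gamma>0$, because $\gamma\le L$. The function $h(y):=\frac12\|y-\hat y\|^2-\mu\psi(y)$ is nonnegative, since $\psi(y)\le\frac L2\|y-\hat y\|^2$. By the strong convexity of $\psi$, it satisfies (2.5) and $h(y)\le\frac q2\|y-\hat y\|^2$. As $\nabla h(y^{k+1})=u-v$, inequality (2.6) yields $\|u-v\|\le q\|u\|$. Combining this with (4.3) proves (4.2). □

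By (2.3), inequality (4.1) is the contraction [9, (4.3)], except for the value of $\xi$. Factors like the first one go back to [11], and (4.2) is the factor of [8]. The next example shows that (4.2) cannot be lowered. It adapts the example of [8, Section 3.2], with $|x|$ in place of an indicator function so that $f$ is real-valued.

**Example 4.1.** Let $n=1$, $f(x)=|x|$ and $g(y)=\frac\gamma2y^2$ with $0\le\gamma\le L$. Then $S=\{(0,0,0)\}$. If $|z^k|\le\mu$, then (1.2a) and (1.2b) give $x^{k+1}=0$ and $\mu\lambda^{k+\frac12}=z^k$. Since $\lambda^{k+1}=-\gamma y^{k+1}$, (1.2d) gives

$$y^{k+1}=-\frac{z^k}{1+\mu\gamma},\qquad z^{k+1}=-\frac{1-\mu\gamma}{1+\mu\gamma}\,z^k. \tag{4.4}$$

Hence (4.4) holds for all $k$ when $0<|z^0|\le\mu$.

**Remark 4.1.** The factor printed in [9, Theorem 4.1] is

$$\sqrt{\frac{(1+\mu)(1+L^2)}{\mu+(1+\mu)(1+L^2)}},$$

which does not depend on $\gamma$. For $\mu=1$ and $\gamma=L=0.01$ it is below $0.82$, whereas the ratio in Example 4.1 is $99/101$. So it is not valid in general. For any $(\mu,\gamma,L)$ with $\mu<1/L$ at which it is valid, Example 4.1 shows that it is at least (4.2), and it then follows from Theorem 4.1.

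## 5 The modified PRSM and its convergence rates

In this section, we recover [9, Theorem 5.1]. For $\beta>0$, the modified PRSM of Han and Yuan replaces (1.2c) by

$$y^{k+1}=\arg\min_y\Big\{\mathcal L_\mu(x^{k+1},y,\lambda^{k+\frac12})+\frac\beta2\|y-y^k\|^2\Big\}. \tag{5.1}$$

The only change in the proof of Lemma 3.1 is that the subgradient $(r/\mu,0)$ becomes $(r/\mu,\beta(y^k-y^{k+1}))$. This adds to the bound the term

$$\beta\langle y^k-y^{k+1},y^{k+1}-y\rangle=\frac\beta2\Big(\|y^k-y\|^2-\|y^{k+1}-y\|^2-\|y^{k+1}-y^k\|^2\Big).$$

With $V_k:=\frac1{4\mu}\|z^k-x-\mu\lambda\|^2+\frac\beta2\|y^k-y\|^2$, we thus have, for all $(x,y,\lambda)$,

$$\mathcal L(x^{k+1},y^{k+1},\lambda)-\mathcal L(x,y,\lambda^{k+1})+\frac\beta2\|y^{k+1}-y^k\|^2\le V_k-V_{k+1}. \tag{5.2}$$

**Theorem 5.1.** *Let $f$ and $g$ be convex and $\mu,\beta>0$. The modified PRSM has the following properties.*

1. *For bounded $\mathcal B$, we have $\mathcal G_{\mathcal B}(x_t,y_t,\lambda_t)\le\frac1t\sup_{\mathcal B}V_0=O(1/t)$.*
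2. *If $\nabla g$ is $L$-Lipschitz continuous and $S\neq\emptyset$, then $(x^k,y^k,\lambda^k)$ converges to a point of $S$.*
3. *If, in addition, $g$ is strongly convex with modulus $\gamma$, then the convergence is R-linear.*

**Proof.** Averaging (5.2) proves the first assertion.

For the second, take $(x,y,\lambda)=(\hat x,\hat y,\hat\lambda)\in S$. By (2.4) and (5.2), $V_k$ is nonincreasing, so $\{y^k\}$ is bounded. Moreover, $\varphi(x^k)$, $\psi(y^k)$ and $y^{k+1}-y^k$ tend to zero. The optimality condition of (5.1) is

$$\hat\lambda-\lambda^{k+1}=\nabla\psi(y^{k+1})+\beta(y^{k+1}-y^k), \tag{5.3}$$

so $\lambda^k\to\hat\lambda$ by (2.6). Then $2(x^{k+1}-y^{k+1})=z^k-z^{k+1}\to0$. A cluster point $a$ of $\{y^k\}$ therefore satisfies $\varphi(a)=\psi(a)=0$, and $(a,a,\hat\lambda)\in S$. Formed at this saddle point, $V_k$ is nonincreasing and tends to zero along a subsequence. Hence $y^k\to a$ and $x^k\to a$.

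For the third, (5.3) gives $\|\lambda^{k+1}-\hat\lambda\|\le L\|y^{k+1}-\hat y\|+\beta\|y^{k+1}-y^k\|$. So, for some $C>0$ depending only on $\mu,\beta,\gamma,L$,

$$V_{k+1}\le C\Big(\frac\gamma2\|y^{k+1}-\hat y\|^2+\frac\beta2\|y^{k+1}-y^k\|^2\Big)\le C(V_k-V_{k+1}).$$

The last step uses (5.2) and $\psi(y)\ge\frac\gamma2\|y-\hat y\|^2$. Thus $V_{k+1}\le\frac C{1+C}V_k$. It follows that $y^k$ and $z^k$ converge R-linearly, and by (2.2) and (3.3) so do $\lambda^k$ and $x^k$. □

## 6 Conclusion

For convex $f$ and $g$, freezing the multiplier at $\lambda^{k+1}$ bounds the gap of a PRSM step by one inner product, and that inner product telescopes. This is the entire proof of the ergodic $O(1/t)$ rate. A different test point in the same inequality gives the linear rate when $g$ is strongly convex with a Lipschitz continuous gradient, and one additional term covers the modified scheme.

## Appendix: Convergence of the iterates

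It is asserted in [9, Theorem 3.1] that the iterates $(x^k,y^k,\lambda^k)$ of (1.2) converge to a saddle point whenever $S\ne\emptyset$, $\nabla g$ is $L$-Lipschitz continuous and $\mu<1/L$. Example 4.1 with $\gamma=0$ refutes this for every $\mu$, since there $y^k=(-1)^kz^0$ for $k\ge1$. The proof in [9] shows that (2.4) vanishes at each cluster point, but this does not force $x=y$. Such oscillation of PRSM is well known; see, e.g., [3, Appendix A]. The rest of the assertion is true, as we now show by an argument of Opial's type [14].

**Theorem A.1.** *Let $f$ and $g$ be convex, $\nabla g$ be $L$-Lipschitz continuous, $S\ne\emptyset$ and $\mu>0$. Then, for the iterates of (1.2), the sequence $\big(x^{k+1},\frac12(y^k+y^{k+1}),\lambda^{k+1}\big)$ converges to a point of $S$.*

**Proof.** Let $(\hat x,\hat y,\hat\lambda)$ be any saddle point. By (2.4) and (3.1), $\|z^k-\hat z\|$ is nonincreasing, and $\varphi(x^k)$ and $\psi(y^k)$ tend to zero. Since $\hat\lambda-\lambda^k=\nabla\psi(y^k)$ for $k\ge1$, (2.6) gives $\lambda^k\to\hat\lambda$. By (3.3),

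$$x^{k+1}=\tfrac12(z^k+z^{k+1})-\mu\lambda^{k+1}=\tfrac12(y^k+y^{k+1})+\tfrac\mu2(\lambda^k-\lambda^{k+1}). \tag{A.1}$$

So $\{x^k\}$ is bounded and $x^{k+1}-\frac12(y^k+y^{k+1})\to0$. Convexity gives $\psi(\frac12(y^k+y^{k+1}))\to0$. By continuity, each cluster point $a$ of $\{x^k\}$ has $\varphi(a)=\psi(a)=0$, and hence $(a,a,\hat\lambda)\in S$.

Let $a$ and $b$ be two such cluster points. Both $\|z^k-a-\mu\hat\lambda\|^2$ and $\|z^k-b-\mu\hat\lambda\|^2$ are nonincreasing, so their difference converges. Thus $\langle z^k,a-b\rangle$ converges, and by (A.1) so does $\langle x^k,a-b\rangle$. Its limit equals both $\langle a,a-b\rangle$ and $\langle b,a-b\rangle$, whence $a=b$. □

## References

[1] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vis., 40 (2011), pp. 120-145.

[2] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program., 159 (2016), pp. 253-287.

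[3] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, *Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems*, arXiv:2501.07807, 2025.

[4] D. Davis, *Convergence rate analysis of primal-dual splitting schemes*, arXiv:1408.4419, 2014.

[5] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115-163. Numbering as in arXiv:1406.4834.

[6] D. Davis and W. Yin, *Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions*, arXiv:1407.5210, 2014.

[7] J. Eckstein and D. P. Bertsekas, *On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293-318.

[8] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas-Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017), pp. 532-544. Numbering as in arXiv:1410.8479.

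[9] D. Han and X. Yuan, *Convergence analysis of the Peaceman-Rachford splitting method for nonsmooth convex optimization*, Optimization Online, 2013.

[10] B. S. He and X. M. Yuan, *On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012), pp. 700-709.

[11] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964-979.

[12] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[13] E. D. H. Nguyen, J. J. Suh, X. Jiang and S. Ma, *Exact worst-case convergence rates for Douglas-Rachford and Davis-Yin splitting methods*, arXiv:2506.23475, 2025.

[14] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), pp. 591-597.

[15] D. W. Peaceman and H. H. Rachford, *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28-41.
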